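# The Price of Discarding the Source Data in Large Margin Multi-View Transfer Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-view transfer learning combines labeled source data with the agreement between views on unlabeled target data. Some methods keep the source examples during adaptation. Others, now called source-free, keep only a model trained on them. This paper determines, up to logarithmic factors, how much of the source must be kept in the following setting. Each of two views is linearly separable with margin $\gamma$, the target views are independent given the label, and the target classes are roughly balanced. The two domains can be reweighted, with weights at most $B$, so that their signed centroids are within $\gamma/2$.

Under these assumptions the unlabeled data determine the target labeling up to one global sign. If only one domain needs reweighting, as under a bounded density ratio, a source summary of $\tilde O(\gamma^{-2})$ bits supplies this sign. That is the size of one classifier. If both domains may need reweighting, we prove that $\tilde\Theta(B\gamma^{-4})$ bits are necessary and sufficient in the worst case, for every $B\ge2$ and small $\gamma$. That is the size of the whole compressed training set. The upper bound is attained in polynomial time. The lower bound holds in dimension $O(B/\gamma^2)$ for arbitrary summaries, with unlimited data and computation on both sides. Its proof rests on a one-way communication lower bound for chains of random rotations.

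**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Multi-View Learning, Transfer Learning, Source-Free Adaptation, Large Margin, Communication Complexity

## 1. INTRODUCTION

When examples have several views, unlabeled target data say a great deal about the target classifier, because its predictions on the different views must agree. They cannot say everything: a labeling and its negation are equally consistent. The remaining information has to come from the labeled source domain.

There are two ways to supply it. Co-adaptation [24] trains a classifier on the source, uses it to seed co-training on the target, and does not look at the source examples again. The large margin method MVTL-LM of Zhang, He, Liu, Si and Lawrence [26] keeps the source examples, reweights them toward the target, and optimizes them jointly with a consistency term. Zhang et al. argue that the first approach loses useful information, and their experiments favor the joint one. The same choice is now central to domain adaptation, since source-free methods [20] promise to replace a large or sensitive data set by a compact model. Yet an error bound for one method cannot tell us whether a better designed source model would make the examples unnecessary.

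This paper answers that question for large margin classifiers. We allow the source to be replaced by *any* summary computed before the target is seen, and we ask how large the summary must be. We take the setting most favorable to multi-view learning. Both views have margin $\gamma$, the target views are independent given the label, and both target classes have constant probability. Only one bit is then missing from the unlabeled data. We relate the domains by mean matching: after reweighting by factors at most $B$, their signed centroids nearly coincide. The results are as follows.

1. **One reweighted domain.** A summary of $\tilde O(\gamma^{-2})$ bits suffices (See Theorem 3.3). This case contains the bounded density ratio assumption of [26], and there the summary is simply a source classifier.
2. **Two reweighted domains, upper bound.** A sketch of $O(B/\gamma^2)$ source examples, with $O(B\gamma^{-4}\log^2(B/\gamma))$ bits in total, allows adaptation in polynomial time (See Theorem 3.2).
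3. **Two reweighted domains, lower bound.** For $B\ge2$ and small $\gamma$, every summary needs $\Omega(B\gamma^{-4}/\log^8(1/\gamma))$ bits, already in dimension $O(B/\gamma^2)$ (See Theorem 3.5). With asymptotically fewer bits, the worst-case probability of achieving target error below $1/2$ is at most $1/2+o(1)$ as $\gamma\to0$.

Thus a factor of two in the weights on both sides squares the size of the summary. The lower bound also holds for mutual information, so it applies to source models of any architecture and precision. On the hard instances, such a model must retain $\tilde\Omega(\gamma^{-2})$ bits per distinct source example. As a by-product, estimating the optimal value of a soft margin SVM to constant accuracy in one pass needs $\tilde\Omega(\gamma^{-4})$ bits of memory (See Corollary 3.6).

Section 2 reviews related works. Section 3 states the problem, gives the method, and proves the bounds. Section 4 concludes. The paper is theoretical and reports no experiments.

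## 2. RELATED WORKS

This section covers transfer learning, multi-view learning, their combination, and communication lower bounds.

### 2.1 Transfer Learning

Kernel mean matching [15] reweights the source, with bounded weights, so that its feature mean matches that of the target. Our assumption is a two-sided version of this condition for signed feature means. It allows each domain to contain examples that are irrelevant to the other.

Hypothesis transfer [18] and source-free adaptation [20] give the learner a source model in place of the data. Cai et al. [10] analyze consistency regularization started from a teacher classifier. These works propose methods or give conditions under which a model is enough. In contrast, we bound the size of every possible model. To our knowledge, no matching bounds of this kind were known for source-free adaptation.

### 2.2 Multi-View Learning

Blum and Mitchell [7] showed that conditionally independent views turn a weak predictor into an accurate one. Balcan and Blum [4] showed that one labeled example then suffices for linear separators. Later work relaxed independence to expansion [5] and, for centered data, to weak dependence [6]. Lemma 3.1 below is a known consequence of these ideas. Our question starts where they stop, with the last bit to be obtained from a different domain.

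### 2.3 Multi-View Transfer Learning

Zhang et al. [26] bound the target error of their joint method under a bounded density ratio. They do not prove a separation from methods such as [24]. Theorem 3.3 shows that, with separable and conditionally independent views, a source classifier is enough under that assumption. Theorem 3.5 shows that their objection to discarding the examples becomes a theorem once both domains need reweighting.

### 2.4 Communication and Memory Lower Bounds

The closest result is due to Dagan, Kur and Shamir [11]. They show that *finding* an approximate linear separator in a stream needs $\Omega(d^2)$ bits, with margin of order $d^{-1/2}$. Arjevani and Shamir [1] prove a quadratic bound for one-round distributed optimization. In both cases the output is a $d$-dimensional vector. Here the output is one bit, and for $B=2$ the evidence for it is spread over a constant fraction of the examples. Two-party learning of halfspaces has been related to deciding whether convex hulls intersect [16]. Brown et al. [8] prove that memorization is necessary for certain prediction tasks without domain shift.

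Our chain of rotations is inspired by hidden hypermatching [25] and interleaved group products [13]. Spherical harmonics were used for communication bounds by Klartag and Regev [17]. The analysis of conjugation-invariant random rotations goes back to Rosenthal [23]. The upper bound uses random projection for margin classifiers [2].

## 3. SOURCE-FREE MULTI-VIEW TRANSFER LEARNING

In this section, we first define the problem and reduce it to the recovery of one sign. We then give a method that recovers the sign, and prove that its summary is essentially as short as possible.

### 3.1 Problem Statement and Notations

An example has views $\mathbf x^{(1)},\mathbf x^{(2)}$, each of Euclidean norm at most 1 and dimension at most $D$, and a label $y\in\{-1,1\}$. Its *signed point* is $\mathbf z=y\mathbf x^{(1)}$. Let $P$ and $Q$ be the source and target distributions, and let $\mathrm{err}(h)=\Pr_Q[h(\mathbf x)\ne y]$.

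For $0<\gamma\le1/2$ and $B\ge1$, the class $\mathcal I(\gamma,B)$ consists of the pairs $(P,Q)$ with the following properties.

* **(A1) Margin.** For $p=1,2$ there is $\mathbf w^{(p)}$ of norm at most 1 with $y\langle\mathbf w^{(p)},\mathbf x^{(p)}\rangle\ge\gamma$ almost surely under both $P$ and $Q$.
* **(A2) Views.** Under $Q$, the views are independent given $y$, and each class has probability at least $1/4$.
* **(A3) Matching.** There are functions $\beta_S,\beta_T$ with values in $[0,B]$ and $\mathbf E_P\beta_S=\mathbf E_Q\beta_T=1$ such that
$$\big\|\mathbf E_P[\beta_S\mathbf z]-\mathbf E_Q[\beta_T\mathbf z]\big\|\le\gamma/2. \tag{1}$$

The weights are unknown to the learner. Condition (A1) implies covariate shift. Condition (A3) holds with $\beta_T\equiv1$ if $dQ/dP\le B$. It also holds if the two laws of the first view merely share a common component of mass $1/B$.

A *source-free scheme* has two parts that share a random seed. The *summarizer* sees labeled examples from $P$ and outputs a string $S$ of $b$ bits. The *adapter* sees $S$ and unlabeled examples from $Q$, and outputs a classifier. Both know $\gamma$, $B$ and the required accuracy.

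The letters $c$ and $C$, with or without subscripts, denote positive absolute constants. The tilde in $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hides powers of $\log(B/\gamma)$.

### 3.2 Framework

#### 3.2.1 Consistency

The unlabeled target data determine the labeling up to sign.

**LEMMA 3.1.** *Under (A1) and (A2), for any $\eta>0$ one can compute from unlabeled target examples a classifier $h$ such that $\min\{\mathrm{err}(h),\mathrm{err}(-h)\}\le\eta$ with probability at least $0.99$. The time and the number of examples are polynomial in $D$, $1/\gamma$ and $1/\eta$.*

PROOF. Let $q=\Pr_Q[y=1]$ and $\Delta_p=\mathbf E_Q[\mathbf x^{(p)}\mid y=1]-\mathbf E_Q[\mathbf x^{(p)}\mid y=-1]$. By (A1), $\|\Delta_p\|\ge2\gamma$. By (A2), the cross-covariance of the views is $q(1-q)\Delta_1\Delta_2^T$. Its only nonzero singular value is at least $3\gamma^2/4$.

With $O(\gamma^{-4})$ examples we estimate this matrix, in Frobenius norm, within a quarter of that singular value, with probability at least $0.995$. The top right singular vector $\mathbf u$ of the estimate then satisfies $|\langle\mathbf u,\Delta_2\rangle|\ge\|\Delta_2\|/2\ge\gamma$.

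Give each fresh example a random $\pm1$ label with mean $\langle\mathbf u,\mathbf x^{(2)}\rangle$. Given $\mathbf x^{(1)}$, the law of this label depends only on $y$. It is therefore $y$ or $-y$, according to the sign of $\langle\mathbf u,\Delta_2\rangle$, corrupted by class-conditional noise whose two rates sum to at most $1-\gamma/2$.

Margin halfspaces are learnable in polynomial time under random classification noise [9]. By [7, Lemma 1], they are then also learnable under class-conditional noise. The overhead is polynomial in the reciprocals of the smaller class probability and of one minus the sum of the two rates. Running this learner on the first view gives $h$. ∎

#### 3.2.2 Reweighting

It remains to choose between $h$ and $-h$. With the correct sign, Eq.(1) says that the convex hulls of the signed source and target points nearly meet. With the wrong sign, the target points are negated, and $\mathbf w^{(1)}$ separates the hulls by $2\gamma$. A distance computation therefore decides the sign, and the weights need not be estimated.

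### 3.3 Method

Set $n=\lceil C_1B/\gamma^2\rceil$ and $r=\lceil C_2\gamma^{-2}\log(B/\gamma)\rceil$. The shared seed specifies a matrix $\mathbf G$ with $r$ rows and independent $N(0,1/r)$ entries. The *sketch* of a vector $\mathbf v$ is $\mathbf G\mathbf v$, with each coordinate clipped to $[-2,2]$ and rounded to a multiple of $\gamma/(10\sqrt r)$. A sketch has $O(\gamma^{-2}\log^2(B/\gamma))$ bits. It is within $\gamma/20$ of $\mathbf G\mathbf v$ whenever $\|\mathbf G\mathbf v\|\le2$. Table 1 describes the method.

| Step | Operation |
|---|---|
| | **Summarizer** |
| 1 | Draw $n$ source examples, with signed points $\mathbf z_1,\dots,\mathbf z_n$. |
| 2 | Output their sketches. |
| | **Adapter** |
| 3 | Compute $h$ by Lemma 3.1 with $\eta=\min\{\epsilon,1/(100n)\}$. |
| 4 | Draw $n$ fresh target examples $\mathbf x_j$ and form the points $h(\mathbf x_j)\mathbf G\mathbf x_j^{(1)}$. |
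| 5 | Compute, within $\gamma/4$, the distance between their convex hull and that of the sketches. |
| 6 | Output $h$ if the result is at most $\gamma$, and $-h$ otherwise. |

**Table 1: Adaptation from a sketch of the source examples**

### 3.4 Theoretical Analysis

We analyze Table 1 first, and then the case of one reweighted domain. The remaining subsections prove the lower bound.

#### 3.4.1 Upper Bounds

We use the standard projection estimate [2]. For fixed $\mathbf u,\mathbf v$ and $0<\theta<1$,
$$\Pr\Big[|\langle\mathbf G\mathbf u,\mathbf G\mathbf v\rangle-\langle\mathbf u,\mathbf v\rangle|>\theta\|\mathbf u\|\|\mathbf v\|\Big]\le4e^{-c\theta^2r}. \tag{2}$$

**THEOREM 3.2.** *On every instance in $\mathcal I(\gamma,B)$, the method of Table 1 has target error at most $\epsilon$ with probability at least $0.9$. It uses $O(B/\gamma^2)$ source examples and a summary of $O(B\gamma^{-4}\log^2(B/\gamma))$ bits. Its time and its number of target examples are polynomial in $D$, $B$, $1/\gamma$ and $1/\epsilon$.*

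PROOF. With probability at least $0.98$, one of $h,-h$ has error at most $\eta$ and is correct on all the examples of Step 4. Let $\mathbf z'_1,\dots,\mathbf z'_n$ be the true signed points of those examples.

Put $\mu_S=\mathbf E_P[\beta_S\mathbf z]$, and let $\beta_i$ be the weight of the $i$-th source example. Since $\mathbf E\beta_i^2\le B$,
$$\mathbf E\Big\|\frac1n\sum_i\beta_i(\mathbf z_i-\mu_S)\Big\|^2\le\frac{4B}n,\qquad \mathrm{Var}\Big(\frac1n\sum_i\beta_i\Big)\le\frac Bn .$$
For large $C_1$, Chebyshev's inequality shows that the convex combination $\hat\mu_S=\sum_i\beta_i\mathbf z_i/\sum_i\beta_i$ is within $\gamma/20$ of $\mu_S$ with probability at least $0.99$. The same holds for the corresponding combination $\hat\mu_T$ of the $\mathbf z'_j$. By Eq.(1),
$$\|\hat\mu_S-\hat\mu_T\|\le0.6\gamma. \tag{3}$$

Write $\mathbf w=\mathbf w^{(1)}$. Apply Eq.(2) with $\theta=\gamma/20$ to all pairs, including equal pairs, from $\mathbf w$, $\hat\mu_S-\hat\mu_T$, the $\mathbf z_i$ and the $\mathbf z'_j$. For large $C_2$, all these estimates hold together with probability at least $0.99$.

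If $h$ has the correct sign, the distance in Step 5 is at most $1.1\cdot0.6\gamma+0.05\gamma<0.75\gamma$. If it has the wrong sign, Step 4 produces the points $-\mathbf G\mathbf z'_j$. We have
$$\langle\mathbf G\mathbf w,\mathbf G\mathbf z_i\rangle\ge0.95\gamma,\qquad\langle\mathbf G\mathbf w,-\mathbf G\mathbf z'_j\rangle\le-0.95\gamma,\qquad\|\mathbf G\mathbf w\|\le1.1 .$$
The distance is then at least $1.9\gamma/1.1-0.05\gamma>1.5\gamma$. Step 6 is correct in both cases. Step 5 is a convex quadratic program, so the time is polynomial. ∎

**THEOREM 3.3.** *If (A3) is known to hold with $\beta_T\equiv1$, or is known to hold with $\beta_S\equiv1$, then the guarantee of Theorem 3.2 is achieved with a summary of $O(\gamma^{-2}\log^2(B/\gamma))$ bits.*

PROOF. If $\beta_S\equiv1$, then $\hat\mu_S$ is the plain average of the $\mathbf z_i$. The summarizer sends only its sketch. Since $\langle\mathbf w,\hat\mu_S\rangle\ge\gamma$, the previous proof applies with this single source point.

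If $\beta_T\equiv1$, the summarizer sends the sketch of a vector $\hat{\mathbf w}$ of norm at most 1 with $\langle\hat{\mathbf w},\mathbf z_i\rangle\ge0.9\gamma$ for all $i$. A hard margin SVM finds one. By Eq.(3), $\langle\hat{\mathbf w},\hat\mu_T\rangle\ge0.3\gamma$. The plain average of the points of Step 4 is $\mathbf G\hat\mu_T$ if $h$ has the correct sign, and $-\mathbf G\hat\mu_T$ otherwise. By Eq.(2), the inner product of $\mathbf G\hat\mu_T$ with the sketch is within $0.11\gamma$ of $\langle\hat{\mathbf w},\hat\mu_T\rangle$, so it is positive. The sign of the adapter's inner product therefore decides between $h$ and $-h$. ∎

In these two cases one vector describes all that matters about the source. One might expect about $B$ such vectors to suffice in general. We show next that $\tilde\Omega(B/\gamma^2)$ of them are needed.

#### 3.4.2 Chains of Random Rotations

Let $\mathbb S$ be the unit sphere in $\mathbf R^d$, with its uniform probability measure. Let $Z_k$ be the Gegenbauer polynomial of degree $k$ for $\mathbb S$, normalized by $Z_k(1)=1$. Let $D_k\le d^k$ be the dimension of the space of spherical harmonics of degree $k$. We use the following classical facts; see [3] for (F1)–(F3) and [14, 19, 21] for (F4).

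* **(F1)** For $0<\rho<1$, the Poisson kernel is
$$\Pi_\rho(t)=\frac{1-\rho^2}{(1-2\rho t+\rho^2)^{d/2}}=\sum_{k\ge0}\rho^kD_kZ_k(t).$$
For $\mathbf v\in\mathbb S$, the function $\Pi_\rho(\langle\mathbf v,\cdot\rangle)$ is a probability density on $\mathbb S$ with mean $\rho\mathbf v$. The $L^2$ inner product of the densities for $\mathbf v$ and $\mathbf v'$ is $\Pi_{\rho^2}(\langle\mathbf v,\mathbf v'\rangle)$.
* **(F2)** If $\mathbf a,\mathbf u\in\mathbb S$ and $\mathbf u'$ is uniform on $\mathbb S$ subject to $\langle\mathbf u,\mathbf u'\rangle=t$, then $\mathbf EZ_k(\langle\mathbf a,\mathbf u'\rangle)=Z_k(t)Z_k(\langle\mathbf a,\mathbf u\rangle)$.
* **(F3)** $Z_k(t)=\mathbf E(t+\mathrm i\sqrt{1-t^2}\,\xi)^k$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbf R^{d-1}$.
* **(F4)** A 1-Lipschitz function on $\mathbb S$, or on $SO(d)$ with Haar measure and the Frobenius distance, deviates from its mean by more than $t$ with probability at most $Ce^{-cdt^2}$. A coordinate on $\mathbb S$ exceeds $t$ in absolute value with probability at most $2e^{-dt^2/2}$.

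Consider the following experiment. The matrices in $\mathbf M=(\mathbf M_1,\dots,\mathbf M_L)$ and $\mathbf N=(\mathbf N_1,\dots,\mathbf N_L)$ are independent and Haar distributed on $SO(d)$. Starting from the first basis vector $\mathbf v_0=\mathbf e_1$, put
$$\mathbf u_\ell=\mathbf N_\ell\mathbf v_{\ell-1},\qquad\mathbf v_\ell=\mathbf M_\ell\mathbf u_\ell,\qquad\ell=1,\dots,L. \tag{4}$$
Draw $\tilde{\mathbf v}$ from the density $\Pi_\rho(\langle\mathbf v_L,\cdot\rangle)$ with $\rho=1-1/d$. Let $s$ be an independent uniform sign.

One party holds $\mathbf M$ and the other holds $(\mathbf N,s\tilde{\mathbf v})$. Together they can find $s$ by following the chain. The next theorem shows that a single message about $\mathbf M$ is useless unless it carries order $d^2$ information. Mutual information is measured in nats.

**THEOREM 3.4.** *There are constants $C_0,c_0,d_0$ with the following property. Let $d\ge d_0$ and $L=\lceil C_0\ln d\rceil$. Let $S$ be computed from $\mathbf M$ and from randomness independent of the experiment. Then any estimate of $s$ from $(S,\mathbf N,s\tilde{\mathbf v})$ is correct with probability at most*
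$$\frac12+\frac{I(S;\mathbf M)+1}{c_0d^2}+\frac1{\sqrt d}.$$

PROOF. Let $\nu$ be the law of $(\mathbf N,U)$, where $U$ is uniform on $\mathbb S$ and independent of everything else. Given $\mathbf M$, the pair $(\mathbf N,\tilde{\mathbf v})$ has density $F_{\mathbf M}=\Pi_\rho(\langle\mathbf v_L,\tilde{\mathbf v}\rangle)$ with respect to $\nu$. For two inputs $\mathbf M,\mathbf M'$, define
$$\Gamma(\mathbf M,\mathbf M')=\int F_{\mathbf M}F_{\mathbf M'}\,d\nu .$$
We show that $\Gamma$ is close to 1 except on a set of pairs of measure $e^{-\Omega(d^2)}$. A message with much less than $d^2$ information cannot give significant weight to so small a set.

*Step 1: a formula for $\Gamma$.* Run Eq.(4) for $\mathbf M$ and $\mathbf M'$ with the same $\mathbf N$. Let $t_\ell=\langle\mathbf v_\ell,\mathbf v'_\ell\rangle$, so that $t_0=1$. By (F1), $\Gamma=\mathbf E_{\mathbf N}\Pi_{\rho^2}(t_L)$.

Given $\mathbf N_1,\dots,\mathbf N_{\ell-1}$, the pair $(\mathbf u_\ell,\mathbf u'_\ell)$ is uniform among pairs of unit vectors with inner product $t_{\ell-1}$. Also $t_\ell=\langle\mathbf R_\ell\mathbf u_\ell,\mathbf u'_\ell\rangle$, where $\mathbf R_\ell=(\mathbf M'_\ell)^T\mathbf M_\ell$. By (F2),
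$$\mathbf E[Z_k(t_\ell)\mid\mathbf N_1,\dots,\mathbf N_{\ell-1}]=Z_k(t_{\ell-1})\,\lambda_k(\mathbf R_\ell),\qquad\lambda_k(\mathbf R):=\mathbf E_{\mathbf u\in\mathbb S}Z_k(\langle\mathbf R\mathbf u,\mathbf u\rangle).$$
The series in (F1) converges uniformly, so
$$\Gamma(\mathbf M,\mathbf M')=1+\sum_{k\ge1}\rho^{2k}D_k\prod_{\ell=1}^L\lambda_k(\mathbf R_\ell). \tag{5}$$
Since $|Z_k|\le1$, every pair satisfies
$$0\le\Gamma\le\sum_{k\ge0}\rho^kD_k=\frac{1+\rho}{(1-\rho)^{d-1}}\le d^d. \tag{6}$$

*Step 2: good pairs.* Call $(\mathbf M,\mathbf M')$ *good* if $|\mathrm{tr}\,\mathbf R_\ell|\le d/4$ for all $\ell$. Fix such an $\mathbf R=\mathbf R_\ell$. The function $\mathbf u\mapsto\langle\mathbf R\mathbf u,\mathbf u\rangle$ is 2-Lipschitz and has mean $\mathrm{tr}\,\mathbf R/d$. By (F4), both $t=\langle\mathbf R\mathbf u,\mathbf u\rangle$ and the variable $\xi$ of (F3) lie in $[-1/2,1/2]$, except with probability $Ce^{-c_1d}$.

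On that event $|t+\mathrm i\sqrt{1-t^2}\,\xi|\le2^{-1/2}$, and this modulus never exceeds 1. Hence, with $\kappa=\min\{1/4,c_1/2\}$ and $d$ large,
$$|\lambda_k(\mathbf R)|\le2^{-k/2}+Ce^{-c_1d}\le e^{-\kappa\min\{k,d\}}\qquad(k\ge1).$$
Take $C_0=2/\kappa$. The product in Eq.(5) is then at most $d^{-2\min\{k,d\}}$ in absolute value. Use $D_k\le d^k$ for $k\le d$, and Eq.(6) for the remaining terms. Every good pair satisfies
$$\Gamma-1\le\sum_{k=1}^dd^{-k}+d^{-2d}d^d\le\frac3d. \tag{7}$$

*Step 3: bad pairs are rare.* If $\mathbf M$ and $\mathbf M'$ are independent and Haar distributed, then each $\mathbf R_\ell$ is Haar distributed. The trace has mean zero and is $\sqrt d$-Lipschitz. By (F4), the pairs that are not good have measure at most $CLe^{-c_2d^2}$.

Put $c_0=c_2/4$ and $K=c_0d^2$. Let $g$ be any function of $\mathbf M$ with $0\le g\le e^K$ and $\int g\le1$. By Eq.(6) and Eq.(7), for large $d$,
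$$
\begin{aligned}
\Big\|\int g(\mathbf M)(F_{\mathbf M}-1)\,d\mathbf M\Big\|_{L^2(\nu)}^2
&=\iint g(\mathbf M)g(\mathbf M')(\Gamma-1)\,d\mathbf M\,d\mathbf M'\\
&\le\frac3d+e^{2K}\cdot CLe^{-c_2d^2}\cdot d^d\le\frac4d .
\end{aligned}\tag{8}
$$

*Step 4: conditioning on the message.* We may assume that $I(S;\mathbf M)$ is finite. Let $f_S$ be the density of $\mathbf M$ given $S$, with respect to Haar measure. Put $g_S=f_S\mathbf 1[f_S\le e^K]$ and $\delta_S=\int(f_S-g_S)$. Since $x\ln x\ge-1$, we have $\mathbf E(\ln f_S(\mathbf M))_+\le I(S;\mathbf M)+1$. Markov's inequality gives
$$\mathbf E\delta_S=\Pr[\ln f_S(\mathbf M)>K]\le\frac{I(S;\mathbf M)+1}K .$$

Given $S$, the density of $(\mathbf N,\tilde{\mathbf v})$ is $\int f_SF_{\mathbf M}\,d\mathbf M$. Split $f_S$ into $g_S$ and the remainder. By Eq.(8) and $\|F_{\mathbf M}-1\|_{L^1(\nu)}\le2$, this density is within $2/\sqrt d+2\delta_S$ of 1 in $L^1(\nu)$.

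Therefore $(S,\mathbf N,\tilde{\mathbf v})$ is within total variation distance $1/\sqrt d+\mathbf E\delta_S$ of $(S,\mathbf N,U)$. Finally, $s$ is independent of $(S,\mathbf N,sU)$, so any estimate made from that triple is correct with probability exactly $1/2$. ∎

The length of the chain matters. For $L=1$, the second party knows $\mathbf u_1$, and a constant number of vectors $\mathbf M_1\mathbf g$, for public Gaussian vectors $\mathbf g$, let it estimate $\langle s\tilde{\mathbf v},\mathbf M_1\mathbf u_1\rangle$. In a long chain, neither party knows the intermediate vectors.

#### 3.4.3 Lower Bound on the Summary

We now encode the chain as a transfer problem. The source holds $\mathbf M$, the target holds $\mathbf N$, and the hidden vectors $\mathbf u_\ell$ determine the importance weights.

**THEOREM 3.5.** *There are constants $\gamma_0$ and $C$ such that the following holds for all $\gamma\le\gamma_0$ and $B\ge2$. For every source-free scheme with a $b$-bit summary, there is an instance in $\mathcal I(\gamma,B)$, of dimension $O(B/\gamma^2)$, on which the output $h$ satisfies*
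$$\Pr\Big[\mathrm{err}(h)<\frac12\Big]\le\frac12+C\,\frac{b\,\gamma^4\ln^8(1/\gamma)}B+C\gamma\ln^2(1/\gamma).$$
*This holds even if the summarizer knows $P$ exactly, the adapter knows the unlabeled target distribution exactly, and both have unlimited computation. In particular, success probability $2/3$ on all instances requires $b=\Omega(B\gamma^{-4}/\ln^8(1/\gamma))$.*

PROOF. *Parameters.* For an integer $d$, let $L=\lceil C_0\ln d\rceil$ and
$$\alpha=\frac1{18L\sqrt{d\ln d}},\qquad\gamma_d=\frac\alpha{4\sqrt{2L+2}} .$$
Choose the largest $d$ with $\gamma_d\ge\gamma$. For small $\gamma_0$, this $d$ is large, $\gamma\ge\gamma_d/2$, and
$$d=\Theta\big(\gamma^{-2}/\ln^4(1/\gamma)\big). \tag{9}$$
Let $J=\lfloor B/2\rfloor$.

The space of the first view is the orthogonal sum of a line, spanned by a unit vector $\mathbf e_0$, and of copies of $\mathbf R^d$. For each $j\le J$, these copies are named $V_{j,0},\dots,V_{j,L}$ and $U_{j,1},\dots,U_{j,L}$. The dimension is $1+J(2L+1)d=O(B/\gamma^2)$. We write $[\mathbf v]_W$ for the vector $\mathbf v$ placed in the copy $W$. The second view lies in $\mathbf R^2$.

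*The source.* Draw independent Haar tuples $\mathbf M^1,\dots,\mathbf M^J$, each of length $L$. For $j\le J$, $\ell\le L$ and $i\le d$, put
$$\mathbf a_{j,\ell,i}=[\mathbf M^j_\ell\mathbf e_i]_{V_{j,\ell}}-[\mathbf e_i]_{U_{j,\ell}} .$$
To sample from $P$, draw $j,\ell,i$ and signs $\sigma,y$ uniformly and independently, and set
$$\mathbf z=\tfrac12\big(\sigma\mathbf a_{j,\ell,i}+3\alpha[\mathbf e_1]_{V_{j,0}}+\alpha\mathbf e_0\big),\qquad\mathbf x^{(1)}=y\mathbf z,\qquad\mathbf x^{(2)}=(y,0).$$

*The target.* Draw $j^*$ uniformly from $\{1,\dots,J\}$. Run the experiment of Section 3.4.2 with $\mathbf M=\mathbf M^{j^*}$ to obtain $\mathbf N$, the vectors $\mathbf u_\ell,\mathbf v_\ell,\tilde{\mathbf v}$, and the sign $s$. Abbreviate $V_\ell=V_{j^*,\ell}$ and $U_\ell=U_{j^*,\ell}$, and put
$$\mathbf a'_{\ell,i}=[\mathbf N_\ell^T\mathbf e_i]_{V_{\ell-1}}-[\mathbf e_i]_{U_\ell}.$$
To sample from $Q$, draw $\ell,i$ and signs $\sigma,\sigma',y$ uniformly and independently, and set
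$$\mathbf z=\tfrac12\big(\sigma\mathbf a'_{\ell,i}+3\alpha[\tilde{\mathbf v}]_{V_L}+2\alpha\sigma'\mathbf e_0\big),\qquad\mathbf x^{(1)}=y\mathbf z,\qquad\mathbf x^{(2)}=(0,sy).$$
In both domains $\|\mathbf z\|\le(\sqrt2+5\alpha)/2\le1$.

Let $\mathcal E$ be the event that
$$\max_\ell\|\mathbf u_\ell\|_\infty\le3\sqrt{\ln d/d}\qquad\text{and}\qquad\|\tilde{\mathbf v}-\mathbf v_L\|\le d^{-1/4}.$$
Each $\mathbf u_\ell$ is uniform on $\mathbb S$, and (F1) gives $\mathbf E\|\tilde{\mathbf v}-\mathbf v_L\|^2=2/d$. By (F4) and Markov's inequality, $\mathcal E$ fails with probability at most $2Ld^{-7/2}+2/\sqrt d\le3/\sqrt d$. We verify that $(P,Q)\in\mathcal I(\gamma,B)$ on $\mathcal E$.

*Condition (A1).* Take $\mathbf w^{(2)}=(1,s)/\sqrt2$, which has margin $1/\sqrt2$ in both domains. Take the unit vector
$$\mathbf w^{(1)}=\frac1{\sqrt{2L+2}}\Big(\mathbf e_0+\sum_{\ell=0}^L[\mathbf v_\ell]_{V_\ell}+\sum_{\ell=1}^L[\mathbf u_\ell]_{U_\ell}\Big).$$
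By Eq.(4), it is orthogonal to every $\mathbf a_{j^*,\ell,i}$ and every $\mathbf a'_{\ell,i}$. It vanishes on the copies with $j\ne j^*$. Its source margin is therefore at least $\alpha/(2\sqrt{2L+2})=2\gamma_d$. Its target margin is at least
$$\frac{3\alpha\langle\tilde{\mathbf v},\mathbf v_L\rangle-2\alpha}{2\sqrt{2L+2}}\ge\gamma_d,$$
because $\langle\tilde{\mathbf v},\mathbf v_L\rangle\ge5/6$ on $\mathcal E$.

*Condition (A2).* The classes are equally likely, and the second view is constant given $y$.

*Condition (A3).* Let $u_{\ell,i}$ be the $i$-th coordinate of $\mathbf u_\ell$, and define
$$\beta_S=J\,\mathbf 1[j=j^*]\,(1+3\alpha Ld\,\sigma u_{\ell,i}),\qquad\beta_T=1+\frac{\sigma'}2+3\alpha Ld\,\sigma u_{\ell,i}.$$
These are functions of the example, since the example determines the indices and signs used to draw it. Both have mean 1. On $\mathcal E$ we have $3\alpha Ld\,|u_{\ell,i}|\le1/2$, so $0\le\beta_S\le3J/2\le B$ and $0\le\beta_T\le2\le B$.

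By Eq.(4),
$$\sum_iu_{\ell,i}\mathbf a_{j^*,\ell,i}=[\mathbf v_\ell]_{V_\ell}-[\mathbf u_\ell]_{U_\ell},\qquad\sum_iu_{\ell,i}\mathbf a'_{\ell,i}=[\mathbf v_{\ell-1}]_{V_{\ell-1}}-[\mathbf u_\ell]_{U_\ell}.$$
Averaging over the indices and signs gives
$$\mathbf E_P[\beta_S\mathbf z]=\frac\alpha2\mathbf e_0+\frac{3\alpha}2\Big(\sum_{\ell=0}^L[\mathbf v_\ell]_{V_\ell}-\sum_{\ell=1}^L[\mathbf u_\ell]_{U_\ell}\Big).$$
The vector $\mathbf E_Q[\beta_T\mathbf z]$ is the same, except that $\tilde{\mathbf v}$ replaces $\mathbf v_L$. For large $d$, the distance between them is at most
$$\tfrac32\alpha d^{-1/4}=6\sqrt{2L+2}\;d^{-1/4}\gamma_d\le\gamma_d/4\le\gamma/2 .$$

*What the adapter knows.* Put $\bar y=sy$, $\bar\sigma=s\sigma$ and $\bar\sigma'=s\sigma'$. These are again independent uniform signs, and an unlabeled target example is
$$\mathbf x^{(1)}=\frac{\bar y}2\big(\bar\sigma\mathbf a'_{\ell,i}+3\alpha[s\tilde{\mathbf v}]_{V_L}+2\alpha\bar\sigma'\mathbf e_0\big),\qquad\mathbf x^{(2)}=(0,\bar y). \tag{10}$$
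So the unlabeled target distribution is determined by $(j^*,\mathbf N,s\tilde{\mathbf v})$. The true label is $s\bar y$. Whenever $\mathrm{err}(h)<1/2$, the sign of $\mathbf E_Q[h(\mathbf x)\bar y]$ equals $s$, and this expectation involves only the unlabeled distribution. A successful adapter therefore recovers $s$ from $(S,j^*,\mathbf N,s\tilde{\mathbf v})$.

*Counting information.* Include the shared seed in $S$. The source is determined by $\mathbf M^1,\dots,\mathbf M^J$. These tuples are independent of each other and of the seed, so
$$\sum_{j=1}^JI(S;\mathbf M^j)\le I(S;\mathbf M^1,\dots,\mathbf M^J)\le b. \tag{11}$$
Apply Theorem 3.4 for each value of $j^*$, treating the other tuples as independent randomness. Averaged over our random instance, the success probability is at most
$$\frac12+\frac{b/J+1}{c_0d^2}+\frac1{\sqrt d}.$$
Since $\mathcal E$ fails with probability at most $3/\sqrt d$, some instance in $\mathcal E$ has success probability at most this quantity plus $3/\sqrt d$. Eq.(9) and $J\ge B/4$ complete the proof. ∎

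The length of the summary enters only through the last inequality of Eq.(11). Hence any source model that supports adaptation on $\mathcal I(\gamma,B)$ with probability $2/3$, even one with real parameters, has mutual information $\Omega(Jd^2)$ with the random source above. That source is uniform on $4JLd$ examples. The model thus retains $\Omega(d/L)=\tilde\Omega(\gamma^{-2})$ nats per example. Up to logarithmic factors, this is what Table 1 spends to store each example.

Two features of the theorem should be kept in mind. First, it is a worst-case statement. Second, its instances are related through reweighted centroids, as in mean matching, and their supports are disjoint. We do not claim the same lower bound when the domains share a common component.

#### 3.4.4 Space Complexity of Soft Margin Training

The same instances show that even the *value* of the large margin objective cannot be estimated from a small summary. For a data set $(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)$ in the unit ball, let
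$$\mathrm{OPT}=\min_{\|\mathbf w\|\le1}\frac1m\sum_{i=1}^m\max\Big\{0,\,1-\frac{y_i\langle\mathbf w,\mathbf x_i\rangle}\gamma\Big\}.$$

**COROLLARY 3.6.** *For $\gamma\le\gamma_0$, any randomized one-pass algorithm that estimates $\mathrm{OPT}$ within $1/8$, with probability at least $2/3$ on every stream, needs $\Omega(\gamma^{-4}/\ln^8(1/\gamma))$ bits of memory. This holds already for streams of length $O(\gamma^{-2})$ in dimension $O(\gamma^{-2})$.*

PROOF. Take $B=2$ in the construction above, and use only the first view. Stream each of the $4Ld$ source examples twice. Then stream the $8Ld$ target examples of Eq.(10) with labels $\bar y$. The first half depends only on $\mathbf M$, and the second half only on $(\mathbf N,s\tilde{\mathbf v})$.

Suppose that $\mathcal E$ holds. If $s=1$, then $\mathbf w^{(1)}$ shows that $\mathrm{OPT}=0$. If $s=-1$, all target labels are flipped. Since $0\le\beta_S,\beta_T\le2$, the loss of any $\mathbf w$ of norm at most 1 is at least
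$$\frac14\mathbf E_P\Big[\beta_S\Big(1-\frac{\langle\mathbf w,\mathbf z\rangle}\gamma\Big)\Big]+\frac14\mathbf E_Q\Big[\beta_T\Big(1+\frac{\langle\mathbf w,\mathbf z\rangle}\gamma\Big)\Big]\ge\frac38,$$
by Eq.(1). The estimate therefore determines $s$. Apply Theorem 3.4 with $S$ equal to the memory state after the first half of the stream, and use Eq.(9). ∎

## 4. CONCLUSIONS

This paper asked whether a source model can replace the source examples in multi-view transfer learning. For large margin classifiers under (A1)–(A3), the answer depends on which domains need reweighting. If only one does, a single sketched vector is enough. If both may, the optimal worst-case summary has $\tilde\Theta(B\gamma^{-4})$ bits for $B\ge2$. A compressed training set is then essentially the best source model, although the adapter lacks only one bit.

Two questions remain open. One is whether a smaller summary suffices when the domains share a common component and only polynomially many examples are available. The other is how the cost falls when several rounds of communication with the source are allowed, as in pointer chasing [12, 22].
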